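\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sone}{\mathbb{S}^1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}

\title[Kac polynomials near the unit circle]{A short proof of a lower bound near the unit circle for Kac polynomials with centered coefficients of finite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $G_n$ be a Kac polynomial with $n$ iid real coefficients of zero mean and finite positive variance. We give a short, self-contained proof that $|G_n|>\varepsilon n^{-1/2}$ throughout the annulus $||z|-1|\leq \varepsilon n^{-2}$, except with probability
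\[
\OO(\varepsilon+n^{-1/30}).
\]
This contains a theorem of Barrera and Manrique, who assume a moment generating function and lose a factor $(\log n)^{1/2}$. The proof uses one small ball inequality and a second moment computation. It needs no Salem--Zygmund inequality, least common denominator or normal approximation. The same small ball inequality bounds the smallest singular value of a circulant matrix generated by iid non-degenerate real random variables.
\end{abstract}
\maketitle

\section{Introduction}
How small can a random polynomial be near the unit circle? The basic model for this question is the \emph{Kac polynomial}
\[
G_n(z)=\sum_{j=0}^{n-1}\xi_jz^j,\qquad z\in\C,
\]
where $\xi_0,\xi_1,\ldots$ are iid copies of a real random variable $\xi$. A lower bound for $|G_n|$ on an annulus also shows that the annulus has no roots. The purpose of this paper is to prove such a bound by an elementary argument.

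\subsection{Roots and minimum modulus of Kac polynomials}
If $\xi$ is non-degenerate and $\E\log(1+|\xi|)<\infty$, the roots of $G_n$ gather around the unit circle \cite{IZ}. Shepp and Vanderbei \cite{SV} predicted that the nearest one lies at a distance of order $n^{-2}$. For Rademacher and Gaussian coefficients, Konyagin and Schlag \cite{KS} proved
\begin{equation}\label{eq:KS}
\limsup_{n\to\infty}\PP\Big(\min_{||z|-1|\leq\varepsilon n^{-2}}|G_n(z)|\leq\varepsilon n^{-1/2}\Big)\leq C\varepsilon .
\end{equation}
Karapetyan \cite{Kar} stated an extension under a third moment assumption, with a proof that is reported in \cite{BM2} to be incomplete.

The main theorem of Barrera and Manrique \cite[Theorem~2.3]{BM} concerns centered, non-degenerate $\xi$ whose moment generating function (mgf) is finite near zero. It states that, for fixed $t\geq1$ and $\gamma>1/2$, the event
\begin{equation}\label{eq:Mn}
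\mathcal{M}_n:=\Big\{\min_{||z|-1|\leq tn^{-2}(\log n)^{-1/2-\gamma}}|G_n(z)|\leq tn^{-1/2}(\log n)^{-\gamma}\Big\}
\end{equation}
has probability $\OO((\log n)^{-\gamma+1/2})$. A version for finite variance, with larger logarithmic losses, appears in \cite{BM2}. The limit laws of the minimum modulus on the circle and of the distance to the nearest root were later found in the Gaussian case \cite{YZ,MS}. They were extended to sub-Gaussian coefficients by Cook and Nguyen \cite{CN} and by Cook, Nguyen, Yakir and Zeitouni \cite{CNYZ}, respectively.

We prove \eqref{eq:KS}, with a polynomial error term, for every centered $\xi$ of finite positive variance. The theorem of \cite{BM} is an immediate consequence.

The arguments in \cite{KS,BM,BM2,CN,CNYZ} discretize the circle and then need three separate estimates. The first is a maximal inequality of Salem--Zygmund type for the derivative. The second is a small ball estimate at the points of the net. The third is a cruder estimate on exceptional arcs, such as the Berry--Esseen bound in \cite{KS,CN}. In \cite{BM,BM2} the second estimate rests on the least common denominator theory of Rudelson and Vershynin, and is itself divided into arithmetic cases. Our proof is simpler at each of the three points.
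\begin{enumerate}
\item There is no maximal inequality. We split $G_n$ into two independent halves, and use the randomness of each half to absorb the oscillation of the other. Only a variance has to be computed.
\item The small ball estimate comes from one finite difference inequality, \eqref{eq:key} below, which controls the characteristic function at both low and high frequencies.
\item There is no separate estimate for exceptional arcs. The exceptional points form a fixed finite set of roots of unity. We cover each by one slightly displaced disc, to which the same estimate applies.
\end{enumerate}

Several ingredients are borrowed. The union bound over a net, with special attention to angles near rationals, is the scheme of \cite{KS}, and discs of two sizes are used in \cite{BM}. Bounding this characteristic function by finite differences is not new: see \cite[Section~9]{CN}, which develops ideas from \cite{KS,DNN} and treats the much harder case of several points and derivatives. Our version lets the order of the difference depend on the frequency, and keeps track of the distance to the exceptional set. The quantity $\|\cdot\|_\xi$ below is a variant of a norm of Tao and Vu \cite{TV}. The smoothing inequality is Esseen's \cite{Es}, and we include its proof. Conditioning on half of the variables is a standard decoupling device.

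\subsection{Random circulant matrices}
Let $\mathcal{C}_n$ be the circulant matrix with first row $(\xi_0,\ldots,\xi_{n-1})$. Its eigenvalues are the values of $G_n$ at the $n$-th roots of unity, so small ball estimates for $G_n$ control its smallest singular value $s_n(\mathcal{C}_n)$. Under an anti-concentration condition on $\xi$, \cite[Theorem~2.6]{BM} gives $\PP(s_n(\mathcal{C}_n)\leq n^{-\beta})=\OO(n^{-2\beta})$ for $0<\beta<1/4$. We recover this in a few lines.

Section~\ref{sec:main} contains the statements. Sections~\ref{sec:sb} and~\ref{sec:kac} together form the complete proof of the main theorem. Section~\ref{sec:circ} treats circulant matrices.

\section{Main results}\label{sec:main}
The letters $C$ and $c$ denote positive constants that depend only on the law of $\xi$ and may change from line to line. The meaning of ``$n$ large'' in Theorem~\ref{thm:sb} and in the proofs also depends only on this law. We write $\Sone$ for the unit circle and $\B(\zeta,r)$ for the closed disc with center $\zeta$ and radius $r$.

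\subsection{Small ball inequality}
Let $\Omega$ be the set of roots of unity of order at most $25$. For $\zeta\in\Sone$, let $d(\zeta)$ be the Euclidean distance from $\zeta$ to $\Omega$, and put
\[
\eta:=n^{-1/30},\qquad \kappa(\zeta):=\min\{1,\ \eta n\,d(\zeta)\}.
\]
Thus $\kappa=1$ outside a bounded number of arcs of length $\OO(1/(\eta n))$.

\begin{theorem}\label{thm:sb}
Let $\xi$ be a non-degenerate real random variable, let $n$ be large and let $n/3\leq m\leq n$. If $\zeta\in\Sone$ satisfies $\kappa(\zeta)\geq\eta^3$, then
\[
\sup_{w\in\C}\PP\big(|G_m(\zeta)-w|\leq s\big)\leq\frac{Cs^2}{n\,\kappa(\zeta)}\qquad\text{for all } s\geq\eta n^{-1/2}.
\]
\end{theorem}

\subsection{Kac polynomials}
Our main theorem reads as follows.

\begin{theorem}\label{thm:main}
Let $\xi$ be a real random variable with zero mean and finite positive variance. For all $n\geq1$ and $\varepsilon>0$,
\[
\PP\Big(\min_{||z|-1|\leq\varepsilon n^{-2}}|G_n(z)|\leq\varepsilon n^{-1/2}\Big)\leq C\big(\varepsilon+n^{-1/30}\big).
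\]
\end{theorem}

When $n\geq3$ and $\varepsilon=t(\log n)^{-\gamma}$, this event contains the event $\mathcal{M}_n$ of \eqref{eq:Mn}. Since $n^{-1/30}\leq t(\log n)^{-\gamma}$ eventually, we obtain the following.

\begin{corollary}
Let $\xi$ be as in Theorem~\ref{thm:main} and fix $t,\gamma>0$. Then $\PP(\mathcal{M}_n)\leq Ct(\log n)^{-\gamma}$ for all $n\geq n_0(t,\gamma)$. In particular $\PP(\mathcal{M}_n)=\OO((\log n)^{-\gamma+1/2})$, which is the conclusion of \cite[Theorem~2.3]{BM}, and no mgf is required.
\end{corollary}

\begin{remark}
We have not optimized the exponent $1/30$. Some additive term is necessary: for Rademacher coefficients and even $n$, the probability that $G_n(1)=0$ is of order $n^{-1/2}$.
\end{remark}

\subsection{Random circulant matrices}
The last result needs no moments.

\begin{theorem}\label{thm:circ}
Let $\xi$ be a non-degenerate real random variable. For all $n\geq1$ and $s>0$,
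\[
\PP\big(s_n(\mathcal{C}_n)\leq s\big)\leq C\big(s^2+n^{-1/2}\big).
\]
\end{theorem}

\section{Proof of Theorem~\ref{thm:sb}. Small ball inequality}\label{sec:sb}
Taking a difference with step $q$ multiplies the sequence $(u\zeta^j)_j$ by $\zeta^q-1$. If this factor is small, repeated differences turn a high frequency $u$ into a low one, where the characteristic function is easy to estimate. We first choose the step.

\begin{lemma}\label{lem:step}
For $n$ large and every $\zeta\in\Sone$ there is an integer $1\leq q\leq\eta n$ such that
\[
\kappa(\zeta)/100\leq|\zeta^q-1|\leq1/4 .
\]
\end{lemma}

\begin{proof}
Two of the $26$ points $1,\zeta,\ldots,\zeta^{25}$ are at angular distance at most $2\pi/26<1/4$. Hence $\zeta^p=e^{i\theta}$ for some $1\leq p\leq25$ and $|\theta|\leq1/4$. As $\zeta e^{-i\theta/p}\in\Omega$, we have $d(\zeta)\leq|\theta|$. Let $a\geq1$ be the largest integer with $a\leq\eta n/25$ and $a|\theta|\leq1/4$. The integer $2a$ violates one of these conditions, so
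\[
a|\theta|\geq\min\{\eta n|\theta|/50,\ 1/8\}\geq\kappa(\zeta)/50 .
\]
Take $q=ap$, and use $|x|/2\leq|e^{ix}-1|\leq|x|$ for $|x|\leq\pi$.
\end{proof}

We need two standard facts. The first is Esseen's inequality: for any complex random variable $S$, any $w\in\C$ and any $s>0$,
\begin{equation}\label{eq:esseen}
\PP(|S-w|\leq s)\leq Cs^2\int_{|u|\leq1/s}\big|\E e^{i\re(uS)}\big|\ud u,
\end{equation}
where $\mathrm{d}u$ is area measure on $\C$. To see this, let $U$ be the difference of two independent uniform points of $\B(0,1/(2s))$. The function $K(z)=\E e^{i\re(Uz)}$ is a squared modulus, hence non-negative, and $K(z)\geq\cos1$ for $|z|\leq s$. So the probability is at most $\E K(S-w)/\cos 1$. The density of $U$ is at most $4s^2/\pi$ and vanishes outside $\B(0,1/s)$, and Fubini's theorem gives \eqref{eq:esseen}.

For the second, put $Y=\xi_0-\xi_1$ and $\|x\|_\xi:=(\E\sin^2(xY/2))^{1/2}$ for $x\in\R$. Since $\xi$ is non-degenerate, we can fix $\tau>0$ with $\PP(0<|Y|\leq1/\tau)>0$. Then
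\begin{equation}\label{eq:norm}
|\E e^{ix\xi}|\leq e^{-\|x\|_\xi^2},\qquad
\|x\pm y\|_\xi\leq\|x\|_\xi+\|y\|_\xi,\qquad
\|x\|_\xi\geq c|x|\ \text{ if }|x|\leq\tau .
\end{equation}
The first inequality follows from $|\E e^{ix\xi}|^2=\E\cos(xY)=1-2\|x\|_\xi^2$. The second follows from $|\sin(a\pm b)|\leq|\sin a|+|\sin b|$ and Minkowski's inequality. The third holds because $|\sin(xY/2)|\geq|xY|/4$ when $|xY|\leq1$.

\begin{proof}[Proof of Theorem~\ref{thm:sb}]
Take $q$ from Lemma~\ref{lem:step}, and set
\[
\rho:=|\zeta^q-1|,\qquad F(u):=\sum_{j=0}^{m-1}\|\re(u\zeta^j)\|_\xi^2 .
\]
By independence and \eqref{eq:norm}, $|\E e^{i\re(uG_m(\zeta))}|\leq e^{-F(u)}$. In view of \eqref{eq:esseen} and $\rho\geq\kappa(\zeta)/100$, it is enough to show that
\begin{equation}\label{eq:goal}
\int_{|u|\leq1/s}e^{-F(u)}\ud u\leq\frac{C}{n\rho}.
\end{equation}

\smallskip\noindent\textbf{A quadratic form.}
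Since $q\leq\eta n$ and $n$ is large, there is a multiple $\ell$ of $2q$ in $[n/8,n/4]$. For $v\in\C$ put
\[
H(v):=\sum_{j=0}^{\ell-1}\big(\re(v\zeta^j)\big)^2=\frac{\ell|v|^2+\re(v^2T)}{2},\qquad\text{where } T:=\sum_{j=0}^{\ell-1}\zeta^{2j}.
\]
As a quadratic form on $\R^2$, $H$ has eigenvalues $\lambda_\pm=(\ell\pm|T|)/2$. Grouping the indices into pairs $\{j,j+q\}$ gives $|T|\leq\frac{\ell}{2}|1+\zeta^{2q}|=\ell\,|\re\zeta^q|=\ell(1-\rho^2/2)$. Therefore
\begin{equation}\label{eq:eig}
\lambda_+\geq n/16,\qquad\lambda_-\geq n\rho^2/32 .
\end{equation}

\smallskip\noindent\textbf{Finite differences.}
Fix $u$ with $|u|\leq1/s$, and note that $1/s\leq n$. Let $k\geq0$ be the least integer with $\rho^k|u|\leq\tau$, and put $v:=u(\zeta^q-1)^k$. Since $\rho\leq1/4$, we have $k\leq C\log n$, and so $\ell+kq\leq n/3\leq m$ for $n$ large. By the binomial theorem,
\[
\re(v\zeta^j)=\sum_{b=0}^k(-1)^{k-b}\binom kb\re(u\zeta^{j+bq}).
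\]
The left side has absolute value at most $\tau$, and the coefficients on the right are integers. Thus \eqref{eq:norm} gives
\[
c\,|\re(v\zeta^j)|\leq\sum_{b=0}^k\binom kb\|\re(u\zeta^{j+bq})\|_\xi .
\]
Taking Euclidean norms over $0\leq j<\ell$, we get $cH(v)^{1/2}\leq2^kF(u)^{1/2}$, that is,
\begin{equation}\label{eq:key}
F(u)\geq c\,4^{-k}H(v).
\end{equation}

\smallskip\noindent\textbf{Integration.}
If $|u|\leq\tau$, then $k=0$ and \eqref{eq:key} reads $F(u)\geq cH(u)$. If $\tau<|u|\leq1/s$, then $k\geq1$ and $\rho^{k-1}|u|>\tau$. This gives both $|v|>\rho\tau$ and $4^{1-k}\geq\rho^{k-1}>\tau s$. In this case \eqref{eq:key}, \eqref{eq:eig} and the bounds $s\geq\eta n^{-1/2}$, $\rho\geq\eta^3/100$ yield
\[
F(u)\geq c\,s\,n\rho^4\geq c\,\eta^{13}n^{1/2}=c\,n^{1/15}.
\]
Consequently,
\[
\int_{|u|\leq1/s}e^{-F(u)}\ud u\leq\int_{\C}e^{-cH(u)}\ud u+\pi n^2e^{-cn^{1/15}}
\leq\frac{C}{\sqrt{\lambda_+\lambda_-}}+\frac Cn\leq\frac{C}{n\rho},
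\]
which is \eqref{eq:goal}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}. Lower bound near the unit circle}\label{sec:kac}
In this section $\E\xi=0$ and $\sigma^2:=\E\xi^2\in(0,\infty)$. We pass from a point to a disc, and then from discs to the annulus.

\begin{lemma}\label{lem:disc}
Let $n$ be large, let $\zeta\in\Sone$ satisfy $\kappa(\zeta)\geq\eta^3$, and let $\eta n^{-2}\leq r\leq1/n$. Then
\[
\PP\Big(\min_{z\in\B(\zeta,r)}|G_n(z)|\leq rn^{3/2}\Big)\leq\frac{C(nr)^2}{\kappa(\zeta)} .
\]
\end{lemma}

\begin{proof}
Put $s:=rn^{3/2}\geq\eta n^{-1/2}$. Write $G_n=P_1+P_2$ with $P_1:=G_{\lfloor n/2\rfloor}$, and let
\[
\Delta_a:=\max_{z\in\B(\zeta,r)}|P_a(z)-P_a(\zeta)|,\qquad a=1,2.
\]
The coefficients are independent and centered, so $\E|P_a^{(k)}(\zeta)|^2\leq\sigma^2n^{2k+1}$ for every $k$. By Taylor expansion at $\zeta$ and Minkowski's inequality,
\[
(\E\Delta_a^2)^{1/2}\leq\sigma\sqrt n\sum_{k\geq1}\frac{(nr)^k}{k!}\leq2\sigma s .
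\]
On the event in the statement we have $|G_n(\zeta)|\leq s+\Delta_1+\Delta_2$. Hence $|G_n(\zeta)|\leq s+2\Delta_a$ for at least one $a\in\{1,2\}$.

Fix $a$ and condition on $P_a$. This determines $P_a(\zeta)$ and $\Delta_a$. The value of the other half at $\zeta$ is independent of $P_a$. Up to a deterministic factor of modulus one, it has the law of $G_m(\zeta)$ with $m=\lfloor n/2\rfloor$ or $m=\lceil n/2\rceil$. Theorem~\ref{thm:sb}, applied conditionally with radius $s+2\Delta_a$, gives
\[
\PP\big(|G_n(\zeta)|\leq s+2\Delta_a\big)\leq\frac{C\,\E(s+2\Delta_a)^2}{n\,\kappa(\zeta)}\leq\frac{Cs^2}{n\,\kappa(\zeta)}=\frac{C(nr)^2}{\kappa(\zeta)} .
\]
Summing over $a=1,2$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By enlarging $C$ we may assume that $n$ is large and $\varepsilon\leq1$. The event grows with $\varepsilon$, so we may also assume $\varepsilon\geq\eta$. Put
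\[
h:=\varepsilon n^{-2},\qquad R:=\eta^2/n,\qquad N:=\lceil\pi/h\rceil .
\]
Then $2h\leq R$ and $3R\leq1/n$, and $d(\zeta)\geq R$ implies $\kappa(\zeta)\geq\eta^3$.

Let $Z$ be the set of $N$-th roots of unity $\zeta$ with $d(\zeta)\geq R$. For each $\omega\in\Omega$ choose $\omega'\in\Sone$ with $|\omega'-\omega|=R$. Since $\Omega$ is a fixed finite set and $n$ is large, $d(\omega')=R$. We claim that
\[
\{z:||z|-1|\leq h\}\subset\bigcup_{\zeta\in Z}\B(\zeta,2h)\ \cup\ \bigcup_{\omega\in\Omega}\B(\omega',3R).
\]
Indeed, a point $z$ of the annulus lies within $2h$ of some $N$-th root of unity $\zeta$. If $\zeta\notin Z$, then $|\zeta-\omega|<R$ for some $\omega\in\Omega$, and so $|z-\omega'|\leq2h+2R\leq3R$.

Lemma~\ref{lem:disc} applies to all these discs, and both radii satisfy $rn^{3/2}\geq\varepsilon n^{-1/2}$. The probability in the theorem is therefore at most
\begin{equation}\label{eq:union}
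C(nh)^2\sum_{\zeta\in Z}\frac1{\kappa(\zeta)}+C\,|\Omega|\,\frac{(nR)^2}{\eta^3}.
\end{equation}
The second term is at most $C\eta$, because $nR=\eta^2$. The points of $Z$ with $\kappa<1$ lie within $1/(\eta n)$ of $\Omega$. As $N\geq n^2$, there are at most $CN/(\eta n)$ of them, and each has $1/\kappa\leq\eta^{-3}$. Hence
\[
\sum_{\zeta\in Z}\frac1{\kappa(\zeta)}\leq N+\frac{CN}{\eta^4n}\leq\frac Ch ,
\]
and the first term of \eqref{eq:union} is at most $Cn^2h=C\varepsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thm:circ}. Smallest singular value of a random circulant matrix}\label{sec:circ}
We may assume that $n$ is large and $n^{-1/4}\leq s\leq1$. The matrix $\mathcal{C}_n$ is normal, so $s_n(\mathcal{C}_n)=\min_{\zeta^n=1}|G_n(\zeta)|$.

An $n$-th root of unity outside $\Omega$ is at angular distance at least $2\pi/(25n)$ from $\Omega$, so it has $\kappa\geq c\eta\geq\eta^3$. At most $C/\eta$ of these roots have $\kappa<1$. By Theorem~\ref{thm:sb},
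\[
\sum_{\zeta^n=1,\ \zeta\notin\Omega}\PP\big(|G_n(\zeta)|\leq s\big)\leq\frac{Cs^2}{n}\big(n+C\eta^{-2}\big)\leq Cs^2 .
\]

For the remaining roots we use the Kolmogorov--Rogozin inequality \cite{Es} in the following form: a sum of $M$ iid copies of a non-degenerate $\xi$ falls in any given interval of length $2$ with probability at most $CM^{-1/2}$. If $\omega\in\Omega$ has order $p$, condition on the $\xi_j$ with $p\nmid j$. Then $G_n(\omega)$ is a constant plus a sum of at least $n/25$ iid copies of $\xi$, so $\PP(|G_n(\omega)|\leq s)\leq Cn^{-1/2}$. A union bound over $\Omega$ completes the proof. \qed

\end{document}
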